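\documentclass[lettersize,journal,10pt,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\def\0{{\mathbf 0}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\v{{\mathbf v}}
\def\A{{\mathbf A}}
\def\B{{\mathbf B}}
\def\E{{\mathbf E}}
\def\M{{\mathbf M}}
\def\R{{\mathbf R}}
\def\W{{\mathbf W}}
\def\X{{\mathbf X}}
\def\Z{{\mathbf Z}}
\def\cI{{\mathcal I}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\ie{{\textit{i.e.}}}

\begin{document}

\title{A Short Optimality Proof for Greedy Low-rank Updates in Time-varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity graph that evolves slowly can be tracked by adding low-rank corrections to its adjacency matrix.
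Bagheri, Cheung, Eadie and Ortega compute these corrections using orthogonal matching pursuit (OMP) over triples of rank-1 matrices.
Their main theorem states that the algorithm computes a rank-$K$ optimum of a proximal mapping, provided that the target is $K$-sparse in the dictionary and its coefficients satisfy certain inequalities.
In this paper, we give a short elementary proof that needs no condition on the coefficients.
Specifically, once the first atom is fitted, the triples act on mutually orthogonal subspaces, so each iteration deletes one term from an orthogonal sum.
One comparison of objective values then identifies both the optimum and the support.
The same argument covers the original selection rule and the stopping test of the algorithm.
\end{abstract}

\begin{IEEEkeywords}
Time-varying graphs, low-rank matrices, orthogonal matching pursuit, proximal mapping
\end{IEEEkeywords}

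\section{Introduction}
\label{sec:intro}

In \textit{graph signal processing} (GSP) \cite{ortega18}, filters are built from a graph whose edge weights record how alike two nodes are.
When these similarities drift, the graph must be re-estimated, often from few observations.
Bagheri \textit{et al.} \cite{bagheri26} do so by penalizing the rank of the change between successive adjacency matrices.
They approximate the resulting \textit{proximal mapping} with a form of \textit{orthogonal matching pursuit} (OMP) \cite{pati93,tropp04} called \textit{Full OMP}.
It first fits the outer-product $\v_1\v_1^\top$ of the leading eigenvector of the current adjacency matrix, and then adds one triple of rank-1 atoms per iteration.

The main theorem of \cite{bagheri26}, Theorem~1 there,\footnote{Numbering and comparisons refer to the June 2026 version of \cite{bagheri26}.} says when this approximation is exact.
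Its proof tabulates the inner-products between atoms and bounds the correlation of the residual with each type of atom, both inside and outside the support.
Inequalities on the coefficients are assumed in order to separate these bounds.
Two lemmas then transfer optimality from a rank-constrained problem to the rank-penalized one.

In contrast, we compute the residual exactly.
\textit{Different triples overlap only along $\v_1\v_1^\top$, and the algorithm removes that direction before it selects anything.}
Every atom outside the support therefore has zero correlation with the residual, and nothing needs to be estimated.

Relative to \cite{bagheri26}, we obtain the following:
\begin{itemize}
\item The proof consists of one orthogonal decomposition and one chain of inequalities.
It uses no coherence bounds, no case analysis and no auxiliary optimization problem.
\item All conditions on the coefficients are removed.
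\item The result holds for the selection rule that defines Full OMP, as well as for the simplified rule analyzed in \cite{bagheri26}.
We also verify the stopping test, with rank counted as in \cite{bagheri26}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:formulate} defines the problem and the algorithm.
The complete proof is in Sections~\ref{subsec:residual} and \ref{subsec:optimality}.
The rest of Section~\ref{sec:analysis} relates it to the original statement, and Section~\ref{sec:conclude} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Time-Varying Graph Learning}

Slow variation of a graph has been modeled by a change that is small in Frobenius norm \cite{kalofolias17}, sparse \cite{yamada19}, or low-rank \cite{bagheri24,bagheri26}.
The rank is relaxed to the nuclear norm in \cite{bagheri24} and handled greedily in \cite{bagheri26}.
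The dictionary, the algorithm and the optimality theorem studied here are all due to \cite{bagheri26}, which contains the only earlier proof known to us.

\subsection{Exact Recovery by OMP}

Three known ideas bear on our proof.
The first is to bound correlations through the \textit{coherence} of the dictionary \cite{tropp04}; this is the route taken in \cite{bagheri26}.
The second is to select atoms in groups, as in \textit{block OMP} \cite{eldar10}.
The third is to study the atoms after projecting out those already selected, as done by Soussen \textit{et al.} \cite{soussen13} and Herzet \textit{et al.} \cite{herzet13}.

We borrow the viewpoint of the last two, along with the familiar fact that greedy selection among orthogonal blocks makes no mistakes.
Our observation is that the dictionary of \cite{bagheri26} falls into this easiest case after a single projection.
No result from these papers is used in the proof.

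\section{Problem Formulation}
\label{sec:formulate}

\subsection{Definitions}

Let $\W \in \mathbb{R}^{N\times N}$ be the current symmetric adjacency matrix ($\W^{(1)}$ in \cite{bagheri26}), with orthonormal eigenvectors $\v_1,\ldots,\v_N$.
We write $\langle \A,\X\rangle \triangleq \text{Tr}(\A^\top\X)$ for the matrix inner-product and $\Gamma(\cdot)$ for rank.
Given a candidate matrix $\M$ and a weight $\eta>0$, the proximal mapping is the problem
\begin{align}
\min_{\Z}~ F(\Z) \triangleq \frac12\|\Z-\M\|_F^2 + \eta\,\Gamma(\Z-\W).
\label{eq:prox}
\end{align}

For $i\in\{2,\ldots,N\}$, \textit{triple} $i$ consists of the three atoms $\v_i\v_i^\top$, $\g_i\g_i^\top$ and $\h_i\h_i^\top$, where
\begin{align}
\g_i \triangleq \frac{\v_1+\v_i}{\sqrt2}, \qquad \h_i \triangleq \frac{\v_1-\v_i}{\sqrt2}.
\end{align}
For $\cS\subseteq\{2,\ldots,N\}$, denote by $\cU_\cS$ the span of $\v_1\v_1^\top$ and the triples indexed by $\cS$.
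The \textit{least-square fit} $\Z_\cS$ is the unique matrix in $\W+\cU_\cS$ nearest to $\M$ in Frobenius norm.
Thus, the \textit{residual} $\Z_\cS-\M$ is the component of $\W-\M$ orthogonal to $\cU_\cS$.

\subsection{Full OMP Algorithm}

Two ways to \textit{score} index $i$ against a residual $\R$ appear in \cite{bagheri26}.
The \textit{max score}, for which the original theorem is stated, is the largest value of $|\langle\R,\A\rangle|$ over the atoms $\A$ of triple $i$.
The \textit{sum score}, with which the algorithm is introduced, is $|\hat a|+|\hat b|+|\hat c|$, where
\begin{align}
\hat a &= \langle \R, \v_i\v_i^\top\rangle, \qquad
\hat b = \langle \R-\hat a\,\v_i\v_i^\top, \g_i\g_i^\top\rangle, \nonumber\\
\hat c &= \langle \R-\hat a\,\v_i\v_i^\top-\hat b\,\g_i\g_i^\top, \h_i\h_i^\top\rangle .
\end{align}
We need only one property, which both scores share: \textit{the score is non-negative, and it is zero iff $\R$ is orthogonal to all three atoms of triple $i$.}

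Following \cite{bagheri26}, the algorithm counts one unit of rank for $\v_1\v_1^\top$ and one for each selected triple (see also Section~\ref{subsec:rank}).
The objective that it tracks is then
\begin{align}
J(\cS) \triangleq \frac12\|\Z_\cS-\M\|_F^2 + \eta\,(1+|\cS|).
\end{align}
The columns of $\Z_\cS-\W$ lie in the span of $\v_1$ and $\{\v_i\}_{i\in\cS}$, so
\begin{align}
F(\Z_\cS)\le J(\cS).
\label{eq:FJ}
\end{align}

Full OMP starts from $\cS=\emptyset$, \ie, with $\v_1\v_1^\top$ already fitted, and repeats two steps:
\begin{enumerate}
\item \textit{Selection}: choose an index $i\notin\cS$ with the largest score against $\Z_\cS-\M$, breaking ties arbitrarily.
\item \textit{Stopping test}: if no index is left, or if $J(\cS\cup\{i\})>J(\cS)$, return $\Z_\cS$. Otherwise, add $i$ to $\cS$.
\end{enumerate}

We work under the sparsity assumption of \cite{bagheri26}.

\vspace{0.05in}
\noindent
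\textbf{Assumption}: $\W-\M\in\cU_\cI$ for an index set $\cI\subseteq\{2,\ldots,N\}$ with $|\cI|=K-1$. Equivalently, for some real coefficients,
\begin{align}
\W-\M ={}& a_1\v_1\v_1^\top \nonumber\\
&+ \sum_{i\in\cI}\left(a_i\v_i\v_i^\top+b_i\g_i\g_i^\top+c_i\h_i\h_i^\top\right).
\label{eq:sparse}
\end{align}

\section{Algorithm Analysis}
\label{sec:analysis}

\subsection{Least-Square Residual}
\label{subsec:residual}

We first write the residual in closed form.

\begin{lemma}
\label{lemma:residual}
Assume \eqref{eq:sparse}.
There are pairwise orthogonal matrices $\E_2,\ldots,\E_N$, with $\E_i=\0$ for $i\notin\cI$, such that for every $\cS$,
\begin{align}
\Z_\cS-\M=\sum_{i\in\cI\setminus\cS}\E_i .
\label{eq:residual}
\end{align}
An index $i\notin\cS$ has a positive score iff $\E_i\neq\0$.
\end{lemma}

\begin{proof}
Let $\B_i\triangleq\v_1\v_i^\top+\v_i\v_1^\top$ for $i\ge2$. Then
\begin{align}
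\g_i\g_i^\top&=\tfrac12\left(\v_1\v_1^\top+\v_i\v_i^\top+\B_i\right), \nonumber\\
\h_i\h_i^\top&=\tfrac12\left(\v_1\v_1^\top+\v_i\v_i^\top-\B_i\right).
\label{eq:gh}
\end{align}
Hence, $\cU_\cS$ is spanned by $\v_1\v_1^\top$ and $\{\v_i\v_i^\top,\B_i\}_{i\in\cS}$.
The matrices $\v_1\v_1^\top,\ldots,\v_N\v_N^\top,\B_2,\ldots,\B_N$ are pairwise orthogonal, since they occupy disjoint entries when written in the basis $\{\v_i\}$.

By assumption, $\W-\M$ is a multiple of $\v_1\v_1^\top$ plus a sum of terms $\E_i=d_i\v_i\v_i^\top+e_i\B_i$, with $d_i=e_i=0$ for $i\notin\cI$.
Removing its component in $\cU_\cS$ leaves \eqref{eq:residual}.

For $i\notin\cS$, by \eqref{eq:gh} and $\|\B_i\|_F^2=2$, the inner-products of \eqref{eq:residual} with triple $i$ are $d_i$, $d_i/2+e_i$ and $d_i/2-e_i$.
They all vanish iff $\E_i=\0$.
\end{proof}

\subsection{Proof of Optimality}
\label{subsec:optimality}

The following is Theorem~1 of \cite{bagheri26}, without its conditions on the coefficients.

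\begin{theorem}
\label{thm:main}
Assume \eqref{eq:sparse}, and let $\Z^o$ be an optimal solution to \eqref{eq:prox} for a given $\eta>0$, with $\Gamma(\Z^o-\W)=K$.
Then, for either score:
\begin{enumerate}
\item[(i)] The first $K-1$ selections are exactly the indices in $\cI$, and the resulting fit is $\Z_\cI=\Z^o$.
\item[(ii)] The stopping test accepts these selections and no others, so Full OMP returns $\Z^o$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $\cS$, optimality of $\Z^o$, \eqref{eq:FJ} and \eqref{eq:residual} give
\begin{align}
\frac12\|\Z^o-\M\|_F^2+\eta K &\le F(\Z_\cS)\le J(\cS) \nonumber\\
&=\frac12\sum_{j\in\cI\setminus\cS}\|\E_j\|_F^2+\eta\,(1+|\cS|).
\label{eq:chain}
\end{align}
For $\cS=\cI$, the right-hand side is $\eta K$, so $\Z^o=\M=\Z_\cI$.
For $\cS=\cI\setminus\{i\}$, we get
\begin{align}
\tfrac12\|\E_i\|_F^2\ge\eta>0, \qquad \forall i\in\cI .
\label{eq:gain}
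\end{align}
By Lemma~\ref{lemma:residual}, the unselected indices with a positive score are therefore exactly the unselected indices of $\cI$. This proves (i).

Adding index $i$ changes $J$ by $\eta-\frac12\|\E_i\|_F^2$.
This is at most $0$ for $i\in\cI$ by \eqref{eq:gain}, and it equals $\eta>0$ for $i\notin\cI$. This proves (ii).
\end{proof}

In words, each iteration deletes one term $\E_i$.
Each term is worth its price $\eta$, since otherwise leaving it unfitted would improve on $\Z^o$.
The proof applies unchanged to the \textit{Fast OMP} of \cite{bagheri26}, which considers only indices $i\le B$, whenever $\cI\subseteq\{2,\ldots,B\}$.

\subsection{Comparison with the Original Conditions}
\label{subsec:compare}

In addition to our hypotheses, \cite{bagheri26} requires $a_1\neq0$ and, for each $m\in\cI$, one of the inequalities
\begin{align}
|a_m| &> \frac{|b_m|+|c_m|}{2}+\frac{T}{4}, \label{eq:cond1}\\
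\max(|b_m|,|c_m|) &> \frac{|a_m|}{2}-\frac{|b_m|+|c_m|}{4}+\frac{T}{2}, \label{eq:cond2}
\end{align}
where $T\triangleq\sum_{i\in\cI}(|b_i|+|c_i|)$.
They arise because the residual is taken there to be the sum of the unselected triples in \eqref{eq:sparse}.
By \eqref{eq:gh}, that sum equals the true residual \eqref{eq:residual} plus $\frac12\sum_{i\in\cI\setminus\cS}(b_i+c_i)\,\v_1\v_1^\top$.
This extra term accounts for all correlation with triples outside $\cI$, and the least-square step has already removed it.

The argument in \cite{bagheri26} also passes through a recovery statement that does not involve $\eta$.
It too follows from Lemma~\ref{lemma:residual}.

\begin{corollary}
Assume \eqref{eq:sparse} and omit the stopping test.
After at most $K-1$ selections, all from $\cI$, the fit equals $\M$, and so minimizes $\|\Z-\M\|_F$ subject to $\Gamma(\Z-\W)\le K$.
If every $m\in\cI$ satisfies \eqref{eq:cond1} or \eqref{eq:cond2}, the selected set is all of $\cI$.
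\end{corollary}

\begin{proof}
By Lemma~\ref{lemma:residual}, the indices with $\E_i\neq\0$ are selected first, after which the residual is zero.
$\M$ is feasible because $\M-\W\in\cU_\cI$.
By \eqref{eq:gh}, $d_m=a_m+(b_m+c_m)/2$ and $e_m=(b_m-c_m)/2$, so $\E_m=\0$ means $b_m=c_m=-a_m$.
In that case, \eqref{eq:cond1} and \eqref{eq:cond2} both have left-hand side $|a_m|$ and right-hand side at least $|a_m|$, so both fail.
\end{proof}

\noindent
\textbf{Concrete Example}:
Let $\W-\M=\v_1\v_1^\top+\sum_{i=2}^K\g_i\g_i^\top$ with $K\ge4$.
These coefficients violate both \eqref{eq:cond1} and \eqref{eq:cond2} for every $m$.
The matrix has rank $K$, so $\M$ solves \eqref{eq:prox} for all small $\eta$ (see Appendix~\ref{append:eta}).
By Theorem~\ref{thm:main}, Full OMP returns it.

\subsection{Rank Count in the Stopping Test}
\label{subsec:rank}

Part (i) of Theorem~\ref{thm:main} is the claim addressed by the proof in \cite{bagheri26}, and it does not depend on any stopping test.
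Part (ii) uses the count of one unit of rank per triple from \cite{bagheri26}.
In degenerate cases, this count exceeds the exact rank of an intermediate correction $\Z_\cS-\W$.

Suppose that an implementation recomputes the exact rank and tests $F$ instead of $J$.
By \eqref{eq:gain}, it still returns $\Z^o$ provided that no selection raises the rank by more than one, since selections after $\cI$ leave the fit unchanged.
This proviso cannot be dropped, even under the conditions of \cite{bagheri26}.
See Appendix~\ref{append:jump} for an example.

\section{Conclusion}
\label{sec:conclude}

We gave a short proof that Full OMP computes a rank-$K$ optimum of the proximal mapping when its target is $K$-sparse in the dictionary of \cite{bagheri26}.
After $\v_1\v_1^\top$ is fitted, the residual is an orthogonal sum with one term per index in the support, and the algorithm deletes these terms one at a time.
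No condition on the coefficients is required.

\appendices

\section{Admissible Weights}
\label{append:eta}

The following standard fact is used only in our two examples.
\textit{If $\W-\M$ has rank $K$ and smallest non-zero singular value $\sigma_K$, then $\M$ solves \eqref{eq:prox} whenever $0<\eta\le\sigma_K^2/2$.}

The Eckart--Young theorem \cite{eckart36} states that if $\A$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\Gamma(\X)\le r$, then $\|\A-\X\|_F^2\ge\sum_{k>r}\sigma_k^2$.
Take $\A=\W-\M$, $\X=\W-\Z$ and $r=\Gamma(\Z-\W)$.
If $r<K$, then $F(\Z)\ge(K-r)\eta+r\eta=F(\M)$.
If $r\ge K$, the rank term alone gives $F(\Z)\ge F(\M)$.

\section{Example of a Rank Jump}
\label{append:jump}

Let $N=K=3$ and $\eta=18$.
In \eqref{eq:sparse}, take $a_1=-1$, $(a_2,b_2,c_2)=(0,7,-7)$ and $(a_3,b_3,c_3)=(7,2,0)$, so that $T=16$.
Index $2$ satisfies \eqref{eq:cond2} since $7>4.5$, and index $3$ satisfies \eqref{eq:cond1} since $7>5$.
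In the basis $\{\v_i\}$,
\begin{align}
\W-\M=\begin{bmatrix}0&7&1\\7&0&0\\1&0&8\end{bmatrix}.
\end{align}
Without the two entries equal to $1$, the singular values are $8,7,7$.
Those entries form a matrix of spectral norm $1$, so $\sigma_3\ge6$.
By Appendix~\ref{append:eta}, $\M$ is optimal, with $F(\M)=54$.

The initial fit is $\Z_\emptyset=\W$, with $F(\Z_\emptyset)=82$.
Indices $2$ and $3$ have max scores $7$ and $8$, so index $3$ is selected.
The exact rank jumps from $0$ to $2$, giving $F(\Z_{\{3\}})=49+36=85>82$.
A test on $F$ would therefore stop and return $\W$.
In contrast, $J$ takes the values $100$, $85$ and $54$, and Full OMP returns $\M$, as Theorem~\ref{thm:main} asserts.

\end{document}
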